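# Universality of Decoding Performance in High-Rate Gallager Codes without 4-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze individual high-rate Gallager codes on the binary symmetric channel. The column weight $k\ge3$ is fixed, the maximum and average row weights are both asymptotic to $d\to\infty$, and the flip probability is of order $d^{-k/(k-1)}$. In this regime we prove that all parity-check matrices without 4-cycles have the same limiting conditional entropy per channel error, given by a variational formula. With hard checks they therefore share one sharp threshold for optimal bitwise decoding, which approaches Gallager's upper bound as $k$ grows. With soft checks and any fixed number of iterations, we also determine the limiting error of belief propagation for almost all parameter values. As a by-product we obtain the exact threshold for almost exact recovery of an unweighted planted matching in a random $k$-partite hypergraph.

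## 1 Introduction

Tanaka, Ikeda and Amari [1] asked how the loops of one given parity-check matrix affect the decoding of a Gallager code [2]. They expanded the error of belief propagation (BP) in the strength of the checks, and found that its leading term disappears in the absence of 4-cycles. This leaves open what happens when the checks are strong, and whether longer loops then matter. The question is a concrete one. Array codes [3] and codes from Steiner systems avoid 4-cycles but contain very many 6-cycles, so their graphs are far from locally tree-like.

Exact entropy formulas valid near the optimal threshold have been obtained for random ensembles [4, 5, 6]. For a single code there are the loop series [7], a comparison of BP with the true marginals on locally tree-like graphs [8], and correlation decay at low noise [9]. None of these locates the optimal threshold of an arbitrary given matrix.

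We show that, for fixed column weight and nearly equal row weights tending to infinity, the condition of [1] alone determines this threshold on the binary symmetric channel. No randomness, expansion, symmetry or larger girth is assumed.

The limiting problem is related to planted matchings in random hypergraphs. These were studied by the cavity method in [10]. Villani and Yang [11] proved close but distinct upper and lower bounds on the recovery threshold of the unweighted model. Our formula closes that gap.

The lower bound on the entropy removes checks one at a time, as in [4]. The upper bound is a discrete comparison argument for a Hamilton–Jacobi equation, in the spirit of [12]. To do without an ensemble we adapt pinning [13], dual functions [14] and gradients of low complexity [15].

## 2 Gallager codes of high rate

Let $A$ be a $K\times N$ binary matrix. Write $\mathcal L(r)$ for the set of bits in check $r$, and $\mathcal M(i)$ for the set of checks of bit $i$. Fix $k\ge3$. We call $A$ *sparse* if every column has weight $k$, every row has weight at most $d$, and any two columns share at most one row. A sequence of sparse matrices is *admissible* if $d\to\infty$ and $kN/(Kd)\to1$.

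Fix $c>0$ and $\kappa\ge0$, and put

$$\lambda=(c/d)^{1/(k-1)},\qquad \sigma=\lambda/d=\lambda^k/c. \tag{1}$$

The noise bits $n_i$ are independent and equal 1 with probability $\sigma$. The decoder observes

$$z=An+\xi \bmod 2, \tag{2}$$

where the $\xi_r$ are parities of independent Poisson$(\kappa\lambda)$ variables. The checks are hard if $\kappa=0$, and soft, as in [1], if $\kappa>0$. The mean number of channel errors is $N\sigma\sim K\lambda/k$. A column is a *candidate* if $z_r=1$ at all of its checks. Logarithms are natural.

## 3 Decoding

Let $\pi_i=P(n_i=1\mid z)$. The optimal bitwise decoder has error rate $P_b=N^{-1}\sum_iE\min(\pi_i,1-\pi_i)$.

For $\kappa>0$ we write BP in terms of odds. Put $\tilde\sigma=\sigma/(1-\sigma)$, start from $x^0_{i\to r}=\tilde\sigma$, and iterate

$$y^m_{r\to i}=\tanh\Big(\kappa\lambda+\sum_{j\in\mathcal L(r)\setminus i}\operatorname{artanh}x^m_{j\to r}\Big),\qquad
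x^{m+1}_{i\to r}=\tilde\sigma\prod_{q\in\mathcal M(i)\setminus r}(y^m_{q\to i})^{1-2z_q}. \tag{3}$$

The estimate $\hat\pi^m_i$ has odds $\tilde\sigma\prod_{r\in\mathcal M(i)}(y^m_{r\to i})^{1-2z_r}$. Let $D(x\|y)=x\log(x/y)-x+y$. The *decoding error* of BP is

$$\mathcal E_m=\frac1{N\sigma}\sum_iE\,D(\pi_i\|\hat\pi_i^m).$$

## 4 Variational characterization of equilibrium

Let $\gamma(b)=(1+b)\log(1+b)-b\log b$. This function is increasing, concave and subadditive, and $1+\log b<\gamma(b)\le1+\log(1+b)$. For a random variable $S\ge\kappa$ of finite mean, with Laplace transform $L_S$, define

$$\Xi(S)=\int_0^\infty D\big(L_S(t)\,\|\,e^{-\kappa t}\big)\frac{dt}{t^2},\qquad
f(c,\kappa)=\sup_S\big\{E\gamma(cS_1\cdots S_k)-k\,\Xi(S)\big\}. \tag{4}$$

Here the $S_j$ are independent copies of $S$.

Now let $\kappa>0$ and $\bar a=1/(c\kappa^{k-1})$. For a finite measure $h$ on $[0,\bar a]$, of mass $|h|$, let $S(h)$ be the infinitely divisible variable with

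$$L_{S(h)}(t)=\exp\Big(-\kappa t-\int\frac{1-e^{-ta}}a\,h(da)\Big).$$

Difference quotients at $a=0$ are read as derivatives. The mean of $S(h)$ is $\kappa+|h|$, its variance is $\int a\,h(da)$, and

$$\frac{d}{d\epsilon}Eg(S)=\int\frac{E[g(S+a)-g(S)]}a\,\nu(da),\qquad S=S(h+\epsilon\nu). \tag{5}$$

Put $\psi(h)=E[S(h)\log S(h)]-\kappa\log\kappa$ and

$$\ell(x,a)=1+\int_0^1\log(x+ya)\,dy=\gamma(x/a)+\log a,\qquad \ell(x,h)=\int\ell(x,a)\,h(da).$$

By (5), the derivative of $\psi$ in a direction $\nu\ge0$ is $E\ell(S(h),\nu)$, and its second derivative is at most $|\nu|^2/\kappa$. Substituting

$$x\log x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\frac{dt}{t^2}$$

gives the Legendre relation

$$\Xi(S)+\psi(h)-E\ell(S,h)=\int_0^\infty D\big(L_S\,\|\,L_{S(h)}\big)\frac{dt}{t^2}\ \ge0. \tag{6}$$

In particular,

$$\partial_\tau[\tau\psi(h/\tau)]=-\Xi(S(h/\tau)). \tag{7}$$

Define $\mathcal TS=S(\mu)$, where $\mu$ is the law of $1/(cS_1\cdots S_{k-1})$. Let $S^{(0)}=1+\kappa$ and $S^{(m+1)}=\mathcal TS^{(m)}$. Let $\mathcal G$ be the set of nonnegative, nondecreasing, concave functions on $[0,\infty)$.

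**Lemma 1.** Let $\kappa>0$.

(a) The supremum in (4) is attained, and every maximizer is a fixed point of $\mathcal T$. For any independent $S_1,\dots,S_k\ge\kappa$ of finite mean, not necessarily identically distributed,

$$E\gamma(cS_1\cdots S_k)-\sum_j\Xi(S_j)\le f(c,\kappa). \tag{8}$$

(b) $S^{(m)}$ converges in law to some $S^{\rm BP}$, and $Eg(S^{\rm BP})\ge Eg(S)$ for every fixed point $S$ and every $g\in\mathcal G$.

*Proof.* Fix $S_2,\dots,S_k$, and let $\mu$ be the law of $1/(cS_2\cdots S_k)$. By (6), the unique law of $S_1$ maximizing the left side of (8) is that of $S(\mu)$. We may therefore restrict each $S_j$ to the compact family $\{S(\mu):|\mu|=1\}$. The functional is continuous there, so a maximizing tuple exists. For (a) it suffices to show that $S_1$ and $S_2$ have the same law in such a tuple. This is an analogue of uniqueness for monomer–dimer systems [16].

Put $B=cS_3\cdots S_k$, and let $\mu_j$ be the law of $1/(BS_j)$. Then $S_2=S(\mu_1)$ and $S_1=S(\mu_2)$ in law. Let $\vartheta\ge1$ be the least number such that $Eg(S_1)\le\vartheta Eg(S_2)$ and $Eg(S_2)\le\vartheta Eg(S_1)$ for all $g\in\mathcal G$. It is finite because

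$$g(\kappa)\le Eg(S_j)\le(1+1/\kappa)\,g(\kappa).$$

For each $x$, the function $b\mapsto b[g(x+1/b)-g(x)]$ belongs to $\mathcal G$. By (5), $Eg(S(h))$ is therefore nondecreasing along the segment from $\mu_1$ to $\vartheta\mu_2$. Also $Eg(S(t\mu_2))$ is concave in $t$. Hence

$$Eg(S_2)\le\vartheta Eg(S_1)-(\vartheta-1)g(\kappa)\le\Big(1+\frac{\vartheta-1}{1+\kappa}\Big)Eg(S_1).$$

The same holds with the indices exchanged, so $\vartheta=1$. The functions $\min(x,y)$ determine the law, which proves (a).

The same interpolation with $\vartheta=1$ shows that $\mathcal T$ preserves the order defined by $\mathcal G$. The constant $S^{(0)}$ is the largest law of mean $1+\kappa$ in this order, which gives (b). ∎

Displaying the dependence on $\kappa$, we have $\Xi_\kappa(S+\kappa)\le\Xi_0(S)$. For $S\ge\kappa$ we also have $\Xi_\kappa(S)=\Xi_0(S)-\kappa(1+E\log(S/\kappa))$. Since a maximizer has mean $1+\kappa$,

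$$0\le f(c,\kappa)-f(c,0)\le k\kappa\big(1+\log(1+1/\kappa)\big). \tag{9}$$

Finally, $b\gamma'(b)\le1$ shows that $f$ is continuous, as well as nondecreasing, in $c$.

## 5 Main result

**Theorem 2.** Fix $k\ge3$, $c>0$ and $\kappa\ge0$. Along every admissible sequence,

$$\frac{H(n\mid z)}{N\sigma}\longrightarrow f(c,\kappa).$$

Let $c_k=\sup\{c:f(c,0)=0\}$.

**Corollary 3.** With hard checks, along every admissible sequence, $P_b/\sigma\to0$ if $c<c_k$, and $\liminf P_b/\sigma>0$ if $c>c_k$. Moreover $0<c_k<e^{k-1}$, and $c_k=e^{k-1}(1-O(1/k))$.

For comparison, Gallager's argument [2], that $H(z)\le\sum_rH(z_r)$, gives $H(n\mid z)/(N\sigma)\ge\log c-(k-1)-o(1)$. This bound holds for all matrices with these weights, with or without 4-cycles.

Put $\Lambda(S)=E\log(1+cS_1\cdots S_k)$ and $F(v)=vf(cv^{k-1},\kappa/v)$.

**Theorem 4.** Let $\kappa>0$, and consider any admissible sequence.

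(a) Suppose that $F$ is differentiable at 1, which is true for almost every $(c,\kappa)$. Then for every fixed $m$ and every maximizer $S_*$ of (4),

$$\mathcal E_m\longrightarrow\Lambda(S^{(m)})-\Lambda(S_*).$$

This limit tends to zero as $m\to\infty$ if and only if $S^{\rm BP}$ is a maximizer.

(b) Suppose that $22k^4\le c<c_k$, a nonempty range for large $k$. For all sufficiently small $\kappa>0$ and every $m$, $\liminf\mathcal E_m\ge\frac12\log c$.

**Corollary 5.** Fix $k\ge3$. Plant a uniform perfect matching on $k$ parts of $n$ vertices each. Add every other transversal edge independently with probability $c/n^{k-1}$, and let $Z$ count the perfect matchings. Then $n^{-1}E\log Z\to f(c,0)$. Recovery of all but $o(n)$ planted edges, with probability tending to one, is possible if $c<c_k$ and impossible if $c>c_k$.

## 6 Proof of Theorem 2

### 6.1 Cavity ratios

Let $1_T$ be the indicator vector of a set $T$ of checks. If a binary vector $y$ has law $P$ and $b$ is an independent Bernoulli$(w)$ bit, direct calculation gives

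$$H(b\mid y+b1_T)=w\,E\gamma\Big(\frac{(1-w)P(y+1_T)}{wP(y)}\Big). \tag{10}$$

We also use the following *coupling fact*. Suppose that $(Y,\mathcal D)$ and $(Y',\mathcal D')$ agree with probability $1-o(1)$, and that $Y,Y'$ are bounded in $L^2$. Then $E[Y|\mathcal D]-E[Y'|\mathcal D']\to0$ in $L^1$. Indeed, the two laws of the data are close in total variation, and so are these laws weighted by $Y$ and $Y'$.

A *system* consists of a sparse matrix and independent *levels* $s_r=S(h_r)$, where $|h_r|\le M+1$ for a fixed $M\ge1$. The decoder knows $s$, and $\xi_r$ is the parity of a Poisson$(\lambda s_r)$ variable. Constants $C$ and terms $o(1)$ are uniform over all systems, for fixed $k,c,\kappa,M$. The sign $\approx$ means that a difference tends to zero in probability.

Let $z^u$ be the syndrome after all levels are raised by $u\le1$, with the extra noise generated by Poisson processes in $u$. By (10) and $P(z_r=1)\le C\lambda$,

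$$0\le H(n|z^u,s)-H(n|z,s)\le\sum_rH(z_r^u+z_r\mid z_r^u)\le K\lambda\big(u\gamma(C/u)+o(1)\big). \tag{11}$$

This also holds when all the initial levels are zero. In view of (9), it suffices to prove Theorem 2 for $\kappa>0$, which we now assume.

Define

$$R_T(z)=\lambda^{-|T|}\frac{P(z+1_T\mid s)}{P(z\mid s)}.$$

Every check carries noise of level at least $\kappa$. With $\theta=\tanh\kappa\lambda$, it follows that

$$\theta^{|T|}\le\lambda^{|T|}R_T\le\theta^{-|T|}. \tag{12}$$

We may split $\xi_r$ into at most three independent components by splitting its level. These components and the bits $n_i$ are called *sources*. A source *covers* the checks that it enters, and is *active* if it equals 1. A *layer* of level $v$ consists of one component $\zeta_q$ of level $v$ at every check $q$. Given a layer, put

$$Y_r=s_r+\frac1{cv^{k-1}}\sum_{i\in\mathcal L(r)}\ \prod_{q\in\mathcal M(i)\setminus r}\zeta_q,\qquad Y_T=\prod_{r\in T}Y_r .$$

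Different $r\in T$ may use different layers. The sets $\mathcal M(i)\setminus r$ are disjoint, so all moments of $Y_r$ are bounded for fixed $v$. Using one fixed *base* layer of level $\kappa$, define

$$\hat R_T=E[Y_T|s,z]\ge\kappa^{|T|}.$$

**Lemma 6.** Let $|T|\le2k$, and fix the levels of the layers. Let $z^\circ$ and $R_T^\circ$ refer to the system in which the columns with $\mathcal M(i)\subset T$ are deleted. Then

$$E\big|R_T^\circ(z^\circ)1\{z_T^\circ=0\}-E[Y_T|s,z]\big|=o(1),\qquad EY_T\le\prod_{r\in T}(1+Es_r)+o(1).$$

*Proof.* By the coupling fact we may assume that $T$ contains no column. Let $\mathcal A$ be the following event:

- Each $r\in T$ is covered by exactly one active source $\alpha_r$.
- These sources cover pairwise disjoint sets.
- If $\alpha_r$ is a column, the layer used by $r$ is inactive on $\mathcal M(\alpha_r)\setminus r$.

On $\mathcal A$, switch off the $\alpha_r$ and switch on these layer bits. This changes the syndrome by $1_T$ and leaves no active source on $T$. It is a bijection from $\mathcal A$ onto the pairs consisting of such a configuration and a choice of disjoint sources $\alpha_r$ whose layer bits are active. Comparing probabilities gives

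$$P(\mathcal A,\ z=y+1_T\mid s)=\lambda^{|T|}P(y\mid s)\,E[\tilde Y\mid s,z=y]. \tag{13}$$

Here $\tilde Y$ is obtained from the expansion of $Y_T$ as follows. Keep only the disjoint choices, multiply by the indicator that no active source covers $T$, and replace the weights by the exact odds. For a column, the exact weight is $\tilde\sigma/(\lambda\tanh^{k-1}\lambda v)\sim1/(cv^{k-1})$.

An active source covers $T$ with probability $O(\lambda)$. Only $O(1)$ columns meet $T$ twice, and each contributes to $Y_T$ with probability $o(1)$. There are $O(d)$ intersecting pairs of other columns through distinct checks of $T$. Each such pair contributes with probability $O(\lambda^{2k-3})$, and $d\lambda^{2k-3}\to0$. The moment bounds now give $E|\tilde Y-Y_T|\to0$. Since $E\tilde Y=\lambda^{-|T|}P(\mathcal A)$, the second assertion follows.

For the first assertion, (13) leaves us to show that $P(z_T\equiv1,\ \mathcal A^c)=o(\lambda^{|T|})$. Every check of $T$ needs an active source. A column covering $2\le j\le k-1$ of them has probability $\sigma=O(\lambda^{j+1})$, and there are $O(1)$ such columns. Otherwise, an additional active source on $T$ or an active layer bit costs a factor $O(\lambda)$, and an intersection costs a factor $O(1/d)$. ∎

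On the event $z^\circ_T\ne0$, which has probability $O(\lambda)$, (12) gives $\gamma(cR^\circ_T)=O(\log(1/\lambda))$. Thus (10) and the subadditivity and concavity of $\gamma$ yield

$$H(n_i|z,s)=\sigma\big(E\gamma(c\hat R_{\mathcal M(i)})+o(1)\big). \tag{14}$$

For $T=\mathcal M(i)$ we have $P(y|s)=(1-\sigma)P^\circ(y|s)+\sigma P^\circ(y+1_T|s)$, and so

$$R_{\mathcal M(i)}\approx1/c+\hat R_{\mathcal M(i)}. \tag{15}$$

Write $\hat R^u_T$ for $\hat R_T$ in the system raised by $u$.

**Lemma 7.** There is $J=J(d)\to\infty$, with $J\le\log(1/\lambda)$, such that the following hold on average over $u\in\{1/J^2,\dots,J/J^2\}$.

(a) Let $|T_0|\le k$. Let $\mathcal F$ be a family of at most $d$ sets of size at most $k$, disjoint from each other and from $T_0$. Then

$$\frac1d\sum_{T\in\mathcal F}E\big|\hat R^u_{T_0\cup T}-\hat R^u_{T_0}\hat R^u_T\big|=o(1).$$

(b) For every $r$, $\ \sup_{u\le u'\le u+J^{-2}}E(\hat R_r^{u'}-\hat R_r^u)^2=o(1)$.

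*Proof.* First fix $J$. The noise added between $u^-=u-J^{-2}$ and $u$ is a layer. In the system raised by $u$, let $Y'_T$ use this layer and let $Y_{T_0}$ use the base layer. Put

$$\Delta=E[Y_{T_0}|s,z^{u^-}]-E[Y_{T_0}|s,z^u].$$

Conditioning on $s$, $z^{u^-}$ and the new layer gives

$$\operatorname{Cov}(Y_{T_0},Y'_T\mid s,z^u)=E[\Delta Y'_T\mid s,z^u].$$

By Lemma 6, a change of layers alters the conditional expectations by $o(1)$ in $L^1$. The expression in (a) is therefore at most

$$\|\Delta\|_2\,\Big\|\frac1d\sum_TY_T'\Big\|_2+o(1).$$

Apply the second assertion of Lemma 6 to unions of two members of $\mathcal F$. It bounds the second norm by $C+o(1)$, with $C$ independent of $J$.

Now $Y_{T_0}$ is a polynomial in $u$ whose coefficients are bounded in $L^2$. The conditional expectations of each coefficient given $(s,z^u)$ form a reversed martingale. Hence $E\Delta^2\le C/J$ on average over $u$. The same argument bounds (b) by $C/J$. Finally, let $J$ grow sufficiently slowly. ∎

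### 6.2 Lower bound

Let $S_*$ be a maximizer of (4). To *split* a check $r$, replace it by $d_r=|\mathcal L(r)|$ checks of weight one, one for each of its bits. Give these checks independent levels distributed as $S_*$.

We split the original checks one at a time. Throughout, all levels are raised by the random $u$ of Lemma 7. We average over $u$ and omit it from the notation. By (11), the initial entropy is $H(n|z)+o(K\lambda)$. By (10), the final entropy is $N\sigma(E\gamma(cS_{*1}\cdots S_{*k})+o(1))$. Since $K\lambda\sim kN\sigma$, it suffices to show that each split raises the entropy by at most $\lambda(\Xi(S_*)+o(1))$.

Let $\mathcal D$ consist of all levels and all other syndrome bits, and let $U=(U_i)$ be the new syndrome bits. The increase in entropy is $I(n;z_r|\mathcal D)-I(n;U|\mathcal D)$.

*The old check.* We have

$$H(z_r|\mathcal D)=E[1\{z_r=0\}\gamma(\lambda R_r)],\qquad E[1\{z_r=0\}\lambda R_r]=P(z_r=1).$$

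The ratio $\gamma(x)/x$ is decreasing and is at most $1-\log x+x$. Apply this at $x=\lambda\min(R_r,B)$, use Lemma 6, and then let $B\to\infty$. Subtracting $H(\xi_r)$ gives

$$I(n;z_r|\mathcal D)\le d_r\sigma(1-\log\lambda)-\lambda\big(E\hat R_r\log\hat R_r-\kappa\log\kappa\big)+o(\lambda). \tag{16}$$

*The new checks.* Put $T_i=\mathcal M(i)\setminus r$. In the system before the split, define

$$a_i=1/(c\hat R_{T_i}),\qquad\mu=d^{-1}\sum_{i\in\mathcal L(r)}\delta_{a_i}.$$

The $U_i$ are conditionally independent given $n$, so

$$I(n;U|\mathcal D)\ge\sum_i\big[H(n_i|\mathcal D,U_{-i})-H(n_i|\mathcal D,U)\big].$$

Formula (10) expresses both entropies through $R_{T_i}$ in the split system with column $i$ deleted. With probability $1-O(\lambda)$, no bit of $\mathcal L(r)$ is active. We may therefore compare both this system and the unsplit one with the system in which $r$ and all its columns are deleted. By Lemma 6 and the coupling fact, the ratio can be replaced by $\hat R_{T_i}$.

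Using (12) and $\gamma(b)\ge1+\log b$, the first entropy is at least $\sigma(1-\log\lambda-E\log a_i-o(1))$. The second equals $\sigma(E\gamma(S_*/a_i)+o(1))$, with $S_*$ independent of $a_i$. Hence

$$I(n;U|\mathcal D)\ge d_r\sigma(1-\log\lambda)-\lambda E\ell(S_*,\mu)-o(\lambda). \tag{17}$$

*The law of $\hat R_r$ given $\mu$.* For a syndrome $y$, put

$$\Theta(y)=\Big(R_r(y),\ d^{-1}\sum_i\delta_{1/(cR_{T_i}(y))}\Big).$$

Then $\Theta(z)\approx(\hat R_r,\mu)$. Let $\chi$ be bounded and uniformly continuous. Change variables, and decompose according to the active source that covers $r$:

$$\begin{aligned}E[1\{z_r=0\}R_r\,\chi(\Theta(z))]&=\lambda^{-1}E[1\{z_r=1\}\chi(\Theta(z+1_r))]\\&=\kappa E\chi(\Theta(z))+\frac1d\sum_iE\chi(\Theta(z+1_{T_i}))+o(1).\end{aligned}$$

By (15) and Lemma 7(a), on average over $i$ and $j\neq i$ with weights $1/d$,

$$R_r(z+1_{T_i})=\frac{R_{\mathcal M(i)}}{R_{T_i}}\approx\hat R_r+a_i,\qquad R_{T_j}(z+1_{T_i})=\frac{R_{T_i\cup T_j}}{R_{T_i}}\approx\hat R_{T_j}.$$

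Consider any sequence of systems and checks. Every subsequential limit $(X,\mu)$ in law of $(\hat R_r,\mu)$ then satisfies

$$E[X\chi(X,\mu)]=E\Big[\kappa\chi(X,\mu)+\int\chi(X+a,\mu)\,\mu(da)\Big].$$

Take $\chi=e^{-tX}\chi_0(\mu)$. The conditional Laplace transform of $X$ solves $-L'=L\,(\kappa+\int e^{-ta}\mu(da))$. Thus $X$ has the law of $S(\mu)$, given $\mu$.

The last bracket in (16) is consequently $E\psi(\mu)+o(1)$. Subtracting (17) and applying (6), the entropy rises by at most

$$\lambda E[\ell(S_*,\mu)-\psi(\mu)]+o(\lambda)\le\lambda\big(\Xi(S_*)+o(1)\big).$$

This proves the lower bound.

### 6.3 Independence along columns

For the upper bound we need to make the $k$ ratios in a column nearly independent, while revealing only $o(K\lambda)$ nats. Direct sampling of $(k-1)$-tuples would require a density much larger than $\lambda$. One application of the Cauchy–Schwarz inequality lowers this density enough.

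**Lemma 8.** Let $A$ be sparse, and let $(X_r)$ be any random variables with values in a fixed finite set. For large $d$ there is a function $\Omega$ of $X$, with $H(\Omega)\le K\lambda^{1+1/(3k)}$, such that, uniformly,

$$\sum_iE\Big\|\operatorname{Law}(X_{\mathcal M(i)}|\Omega)-\bigotimes_{r\in\mathcal M(i)}\operatorname{Law}(X_r|\Omega)\Big\|_{\rm TV}=o(Kd).$$

*Proof.* Put $p=\lambda^{1+1/(2k)}$. Take $\lceil\log(1/\lambda)\rceil$ independent random sets of checks, each containing every check independently with probability $p$. Let $\Omega_j$ record the first $j$ sets and the values of $X$ on them.

The sum $\sum_{r,x}E\,P(X_r=x|\Omega_j)^2$ increases with $j$ and is at most $K$. Choose a step at which it increases by $o(K)$. Write $\Omega$ and $\Omega^+$ for the two ends of this step.

Order the checks of column $i$ as $r_1(i),\dots,r_k(i)$. By telescoping and relabelling, it suffices to bound finitely many expressions of the form

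$$Q=\frac1{Kd}\sum_iE\Big[\epsilon_i\Delta_{r_1(i)}\prod_{l\ge2}g_l(X_{r_l(i)})\Big].$$

Here $\epsilon_i=\epsilon_i(\Omega)$ is a sign, $0\le g_l\le1$, and $\Delta_r=1\{X_r=x\}-P(X_r=x|\Omega)$. Group the columns by $r_2(i)$ and apply Cauchy–Schwarz. This gives

$$Q^2\le K^{-1}\sum_rE[\Delta_rZ_r]+1/d.$$

The variable $Z_r$ is $d^{-2}$ times a sum over pairs $i\ne i'$ with $r_1(i)=r$ and $r_2(i')=r_2(i)$. Each term is bounded by 1. It depends only on $\Omega$ and on the values of $X$ on the $2k-3$ checks in

$$V_1=\mathcal M(i)\setminus\{r_1(i),r_2(i)\},\qquad V_2=\mathcal M(i')\setminus r_2(i).$$

Estimate $Z_r$ by keeping the terms for which $V_1\cup V_2$ lies in the next sample, and multiplying them by $p^{-(2k-3)}$. The estimate $\tilde Z_r$ is unbiased given $(X,\Omega)$, and it is a function of $\Omega^+$.

Fix the set of checks of one term. By sparsity, $O(d)$ terms meet it only in their $V_1$, or only in one check of their $V_2$. Only $O(1)$ terms meet it in any other way. Hence

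$$E(\tilde Z_r-Z_r)^2\le C\big(p^{-(k-2)}d^{-1}+p^{-(2k-3)}d^{-2}\big)=o(1).$$

It follows that

$$E[\Delta_rZ_r]=E\big[E[\Delta_r|\Omega^+]\tilde Z_r\big]+o(1)\le\|E[\Delta_r|\Omega^+]\|_2+o(1).$$

By our choice of step, the average of this over $r$ is $o(1)$. Finally, Markov's inequality lets us fix the sample sets so that the error is still $o(Kd)$ and their total size is $O(Kp\log(1/\lambda))$. ∎

### 6.4 Upper bound

Fix a large $M$ and $\eta\in(0,1)$. We delete the columns of $A$ one at a time. For the current matrix $A'$, let $\tau_r$ be $\eta$ plus $1/d$ times the number of deleted columns through $r$. Define

$$W(h)=\frac{H(n|z,s)}\lambda+\sum_r\psi(h_r),\qquad
V(A')=\max_{|h_r|\le M}\Big\{W(h)-\sum_r\tau_r\psi(h_r/\tau_r)\Big\}.$$

The maximum exists by weak compactness. Let $h$ attain it, and let the variables $S_r=S(h_r/\tau_r)$ be independent of each other and of everything else.

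**Lemma 9.** There is $C_0=C_0(k,c,\kappa)$ such that, with $\varepsilon=C_0(M^{-1/2}+\eta)$ and $d$ large,

$$\sum_{i\in A'}\Big[\frac{H(n_i|z,s)}\sigma-E\gamma\Big(c\prod_{r\in\mathcal M(i)}S_r\Big)\Big]\le\varepsilon Kd. \tag{18}$$

*Proof.* **Step 1: linearization.** Apply Lemma 7(a) repeatedly, with $T_0$ a single check. We can then fix $u$ such that

$$\sum_iE\Big|\hat R^u_{\mathcal M(i)}-\prod_{r\in\mathcal M(i)}\hat R_r^u\Big|=o(Kd),$$

and such that Lemma 7(b) holds on average over $r$. From now on write $\hat R_r=\hat R_r^u$.

Apply Lemma 8 to the $\hat R_r$, rounded down to a finite grid that is refined and extended slowly with $d$. The resulting $\Omega$ is a function of $(s,z^u)$. Given $\Omega$, let the $\tilde R_r$ be independent, with the conditional laws of the $\hat R_r$. Since $H(n_i|z,s)\le H(n_i|z^u,s)$, (14) gives

$$\sum_iH(n_i|z,s)/\sigma\le\sum_iE\gamma\Big(c\prod_{r\in\mathcal M(i)}\tilde R_r\Big)+o(Kd).$$

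Replace the factors $\tilde R_r$ by $S_r$ one at a time, using $\gamma(x/a)=\ell(x,a)-\log a$. The left side of (18) is then at most

$$d\sum_rE\big[\ell(\hat R_r,\nu_r)-\ell(S_r,\nu_r)\big]+o(Kd). \tag{19}$$

Here $\nu_r=\nu_r(\Omega)$ is $1/d$ times the sum, over the columns through $r$, of the conditional laws of $1/(c\times\text{the other factors})$. It is a measure on $[0,\bar a]$ of mass at most 1.

Suppose that $|h_r|>M-1$. The corresponding term of the sum in (19) is at most

$$E\log^+(\hat R_r/|h_r|)+E\log^+(|h_r|/S_r)=O(M^{-1/2}+\eta).$$

Indeed, $\hat R_r-s_r$ is nonnegative with mean at most 2, and $S_r$ stochastically dominates $S(h_r/(1+\eta))\ge\kappa$. The latter variable and $s_r$ both have variance at most $\bar aM$.

We may therefore set $\nu_r=0$ at these checks. It remains to show that the sum over $r$ in (19) is then at most $o(K)$.

**Step 2: maximality.** Fix $\delta\in(0,1)$. For each deterministic value of $\nu$, the point $h+\delta\nu$ is feasible. Hence

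$$W(h+\delta\nu)-W(h)\le\delta\sum_rE\ell(S_r,\nu_r)+\frac{\delta^2K}{\kappa\eta}. \tag{20}$$

**Step 3: insensitivity of $\Omega$.** For $u'>u$, the process $z^{u'}$ flips each coordinate at rate $\lambda$. Thus

$$-\frac{d}{du'}I(\Omega;z^{u'}|s)=\lambda\sum_rE\log\frac{P(\Omega|s,z^{u'})}{P(\Omega|s,z^{u'}+1_r)}.$$

Each summand is an average relative entropy. Since $J^2H(\Omega)=o(K\lambda)$, there is $u'\in[u,u+J^{-2}]$ at which the sum is $o(K)$. Put $z'=z^{u'}$. By Bayes' rule, Pinsker's inequality, Lemma 6 and Lemma 7(b), on average over $r$,

$$R^\Omega_r:=\frac{P(z'+1_r|s,\Omega)}{\lambda P(z'|s,\Omega)}\approx\hat R_r. \tag{21}$$

**Step 4: conditioning on $\Omega$.** Let the $X_r$ be independent, with the laws of $S(\delta\nu_r)-\kappa$. Let $\xi'$ be extra syndrome noise with levels $X_r$. For deterministic $\nu$, put

$$I(\nu)=H(z'+\xi'|s,X)-H(z'|s).$$

We have $H(n|z,s)=H(n)+H(\xi|s)-H(z|s)$, and $H(\xi_r|s)=\lambda E[s_r(1-\log(\lambda s_r))]+o(\lambda)$. By (11), raising the levels by $u'$ changes $W$ by $o(K)$. Therefore

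$$W(h+\delta\nu)-W(h)=(1-\log\lambda)\sum_rEX_r-I(\nu)/\lambda+o(K). \tag{22}$$

Now let $\nu=\nu(\Omega)$, and draw $X$ conditionally on $\Omega$. We claim that

$$E\,I(\nu(\Omega))\le I(\xi';z'+\xi'\mid s,X,\Omega)+o(K\lambda). \tag{23}$$

Let $g_\nu(s,y)=E_{X,\xi'}[-\log P(y+\xi'|s,X)]$, where $P$ is the law without conditioning on $\Omega$. For deterministic $\nu$, the mean of $g=g_\nu(s,z')$ is $H(z'+\xi'|s,X)$.

By (12), changing one source changes $g$ by at most $b=k\log(1/\theta)$. Also by (12), $E[g|s]$ is $\lambda b$-Lipschitz in each $s_r$, and the $s_r$ have bounded exponential moments. Let $N_s$ be the mean number of active sources given $s$, so that $EN_s\le CK\lambda$. Exposing independent variables one at a time gives, for $0<tb\le1$,

$$E\big[e^{t(E[g|s]-g)}\mid s\big]\le e^{t^2b^2N_s},\qquad Ee^{t(Eg-E[g|s])}\le e^{Ct^2b^2\lambda^2K}.$$

If $Ee^{G_\omega}\le1$ for every value $\omega$ of $\Omega$, Jensen's inequality gives $EG_\Omega\le H(\Omega)$; compare [17]. Apply this to both estimates, with $t=\lambda^{1/(6k)}/b$. We obtain

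$$E\,I(\nu(\Omega))+H(z'|s)\le Eg_{\nu(\Omega)}(s,z')+o(K\lambda).$$

By data processing for relative entropy, the last expectation exceeds $H(z'+\xi'|s,X,\Omega)$ by at most $I(\Omega;z'|s)\le H(\Omega)$. Since $H(z'|s)\ge H(z'|s,\Omega)$, this proves (23).

**Step 5: single checks.** The $\xi_r'$ are conditionally independent, with probabilities $w_r=(1-e^{-2\lambda X_r})/2$. Let $H_2$ be the binary entropy. The chain rule and (10) bound the mutual information in (23) by

$$\sum_rI(\xi_r';z'+\xi_r'1_r\mid s,X,\Omega)=\sum_rE\Big[H_2(w_r)-w_r\gamma\Big(\frac{(1-w_r)\lambda R_r^\Omega}{w_r}\Big)\Big].$$

By (21), $\gamma\ge0$ and uniform integrability, this is at most

$$\lambda\sum_rE\big[X_r(1-\log(\lambda X_r))-X_r\gamma(\hat R_r/X_r)\big]+o(K\lambda).$$

Substitute this into (22) and average over $\Omega$:

$$\begin{aligned}E[W(h+\delta\nu)-W(h)]&\ge\sum_rE\big[(\hat R_r+X_r)\log(\hat R_r+X_r)-\hat R_r\log\hat R_r\big]-o(K)\\&\ge\delta\sum_rE\ell(\hat R_r,\nu_r)-o(K).\end{aligned}$$

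The last step uses (5) and the monotonicity of $\ell$. Compare with (20), divide by $\delta K$, and let $d\to\infty$ and then $\delta\to0$. ∎

We now finish the upper bound. Use the same $h$ as a trial point after deleting column $i$. By (7),

$$V(A')-V(A'-i)\le\frac1d\Big[\frac{H(n_i|z,s)}\sigma-\sum_{r\in\mathcal M(i)}\Xi(S_r)+o(1)\Big].$$

While at least $\sqrt\varepsilon Kd$ columns remain, Lemma 9 and (8) provide a column for which the bracket is at most $f(c,\kappa)+\sqrt\varepsilon+o(1)$. We delete that column. For the remaining columns, (14), Lemma 6 and Jensen's inequality bound the bracket by $O(\log M)$.

At the start, the choice $h=0$ gives $V(A)\ge H(n|z)/\lambda$. At the end there are no columns and $\tau_r\le1+\eta$, so (7) gives $V\le C\eta K$. Therefore

$$\limsup\frac{H(n|z)}{N\sigma}\le f(c,\kappa)+O(\sqrt\varepsilon\log M)+C\eta.$$

Only $C$ depends on $M$. Letting $\eta\to0$ and then $M\to\infty$ proves Theorem 2. ∎

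## 7 Proofs of the consequences

Replace $\sigma$ by $v\sigma$ while keeping the syndrome noise fixed. Let $F_d(v)$ be the conditional entropy divided by the original $N\sigma$. By Theorem 2 and a rescaling of $S$,

$$F_d(v)\to F(v)=\sup_{S\ge\kappa}\big\{vE\gamma(cS_1\cdots S_k/v)-k\,\Xi(S)\big\}. \tag{24}$$

By submodularity of the entropy of independent sums, $H(z)$ is concave in the Poisson time $-\frac12\log(1-2v\sigma)$. Hence $F_d'(v)+\log v$ is nondecreasing up to $o(1)$. So $F(v)+v\log v$ is convex, and the limit points of $F_d'(1)$ lie between the one-sided derivatives of $F$ at 1. Differentiability for almost every $(c,\kappa)$ follows from Fubini's theorem.

The derivative of $H(n|z)$ with respect to the flip probability of bit $i$ is

$$E[-\log\pi_i\mid n_i=1]-E[-\log(1-\pi_i)\mid n_i=0].$$

The second term is $O(\sigma)$, so

$$F_d'(1)=\frac1{N\sigma}\sum_iE[-\pi_i\log\pi_i]+O(\sigma). \tag{25}$$

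*Proof of Corollary 3.* If $c<c_k$, then $F$ vanishes near 1. Since $\min(\pi,1-\pi)\le-2\pi\log\pi$, (25) gives $P_b=o(\sigma)$.

Conversely, suppose that $P_b=o(\sigma)$ along a subsequence. The mean number of candidates is $O(N\sigma)$, and the other columns carry mean total posterior mass $O(N\sigma\lambda)$. Applying Jensen's inequality to each of the two classes gives $H(n|z)\le\sum_iEH_2(\pi_i)=o(N\sigma)$. Thus $c\le c_k$.

The choice $S\equiv1$ has $\Xi=1$. Hence $\gamma(c_k)\le k$ and $c_k<e^{k-1}$.

For a lower bound, use $D(L\|1)\ge(1-L)\varphi-(e^{-\varphi}-1+\varphi)$ with $\varphi=(xt)^{1-1/k}$. Integration gives

$$\Xi(S)\ge k\,x^{1-1/k}\,\Gamma(1-\tfrac1k)\,ES^{1/k}-(k-1)\,x\,\Gamma(1-\tfrac1{k-1}).$$

Optimizing over $x$ yields $\Xi(S)\ge G_k(ES^{1/k})^k$, where

$$G_k=\Gamma(1-\tfrac1k)^k\big/\Gamma(1-\tfrac1{k-1})^{k-1}=1-O(k^{-2}).$$

Put $B_k=\sup_b\gamma(b)b^{-1/k}$. It follows that $c_k\ge(kG_k/B_k)^k>0$. For $b\le k$ we have $\gamma(b)b^{-1/k}=O(\log k)$. For $b\ge k$ we use $\gamma(b)\le ke^{1/k-1}(1+b)^{1/k}$. Together these give $c_k\ge e^{k-1}(1-O(1/k))$. ∎

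*Proof of Theorem 4.* Choose $i$ uniformly. Condition either on $n_i=1$, or on $i$ being an inactive candidate. The latter event has probability asymptotic to $c(1+\kappa)^k\sigma$. We claim that the candidates within a bounded distance of $i$ converge in law to the following hypertree:

- Each check lies in a Poisson$(c(1+\kappa)^{k-1})$ number of further inactive candidates.
- A check reached through an inactive candidate is covered by its syndrome bit with probability $\kappa/(1+\kappa)$, and otherwise by one further active column.

To prove this, count finite connected families of candidates containing $i$. A column attached at one check has at most $d$ choices, and $(1-o(1))d$ choices on average. Its $k-1$ new checks cost a factor of order $\lambda^{k-1}=c/d$. A column attached at two or more checks has $O(1)$ choices.

Consider a minimal family that is not a hypertree. Its last column has a new check. For otherwise we could delete a leaf column other than $i$, and the last column would still meet the rest in at least $k-1\ge2$ checks. Families with a cycle therefore have mean count $O(\lambda)$. So do families with a doubly covered check. The remaining counts converge to the factorial moments of the stated hypertree, and Bonferroni's inequalities prove the claim.

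Next we discard messages from noncandidates. By induction, $\theta\le y^m<1$ and $x^m=O(\lambda)$. Put $\omega_q=1+z_q/\lambda$. Then

$$x^m_{j\to r}\le C\sigma\prod_{q\in\mathcal M(j)\setminus r}\omega_q,\qquad
y^m_{q\to j}\le C\lambda\Big(1+\frac1d\sum_{j'\in\mathcal L(q)\setminus j}\ \prod_{q'\in\mathcal M(j')\setminus q}\omega_{q'}\Big).$$

If $m\ge1$ and $z_q=0$ for some $q\in\mathcal M(j)\setminus r$, the first bound gains the factor $y^{m-1}_{q\to j}$. Products of $\omega$ over boundedly many distinct checks have bounded mean. The sum of all such messages into $r$ therefore has mean $O(\lambda^2)$.

This remains true when boundedly many sources are conditioned to be active. Indeed, only $O(1)$ columns through a given check meet those sources elsewhere, and each gains a factor of at most $O(\lambda^{1-k})=O(d)$.

On the hypertree, $y/\lambda$ thus obeys the recursion

$$S=\kappa+\sum_{\text{other candidates}}\frac1{c\prod S'},$$

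started from $1+\kappa$. By induction, its law is that of $S^{(m)}$ for a message towards an active column, and the size-biased law of $S^{(m)}$ for a message towards an inactive one.

Let $b$ be $c$ times a product of $k$ independent copies of $S^{(m)}$. The bounds above give uniform integrability, and show that noncandidates contribute $o(\sigma)$ to $E\hat\pi_i^m$. Hence

$$E[-\log\hat\pi_i^m\mid n_i=1]\to E\log(1+b),\qquad
\frac{E\hat\pi_i^m}\sigma\to E\frac1{1+b}+E\frac b{1+b}=1.$$

Together with (25), this gives $\mathcal E_m=\Lambda(S^{(m)})-F_d'(1)+o(1)$.

If $F'(1)$ exists, differentiating (24) at a maximizer gives $F'(1)=\Lambda(S_*)$. By Lemma 1(b) and the strict concavity of $\log(1+x)$, the equality $\Lambda(S^{\rm BP})=\Lambda(S_*)$ forces the two laws to coincide. This proves (a).

For (b), we show by induction that $P(S^{(m)}<1-1/k)\le1/(2k^2)$. If this holds for $m$, the jumps of size at most $e/c$ contribute mean at least $1-1/(2k)$ to $S^{(m+1)}$, and variance at most $e/c$. Chebyshev's inequality gives the bound $4ek^2/c\le1/(2k^2)$. Therefore

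$$\Lambda(S^{(m)})\ge\tfrac56\log(1+c/4)>\tfrac12\log c.$$

On the other hand, (9) shows that $F\to0$ near $v=1$ as $\kappa\to0$. By the convexity of $F(v)+v\log v$, its one-sided derivatives at 1 also tend to zero. ∎

*Proof of Corollary 5.* Keep the edge probability $p=c/n^{k-1}$ fixed, and let $G(n')$ be the mean of $\log Z$ for parts of size $n'$. The increment $G(n')-G(n'-1)$ is the conditional entropy of the planted edge at a given vertex. Revealing another planted edge shows that this increment increases with $n'$. So $G$ is nondecreasing and convex.

Choose $c'$ near $c$, and put $\lambda=n^{-1/(4k)}$, $d=c'\lambda^{1-k}$ and $\sigma=\lambda/d$. Take $k$ groups of $\lfloor((1-d^{-1/4})d/p)^{1/(k-1)}\rfloor$ checks. Include each transversal column independently with probability $p/(1-\sigma+p\sigma)$.

With probability $1-n^{-\Theta(1)}$ or more, all row weights are at most $d$, their average is asymptotic to $d$, and only a polynomially small fraction of the columns lie in 4-cycles. Deleting these columns changes the entropy by $o(n)$. By Theorem 2, the mean conditional entropy with hard checks is $(f(c',0)+o(1))\,n\,(c'/c)^{1/(k-1)}$.

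Now reveal the errors that share a check with another error. This costs $O(NH_2(k\lambda\sigma))=o(n)$. The other errors form a matching of size $n'\sim n(c'/c)^{1/(k-1)}$ on a known set of checks. Their posterior is uniform over the perfect matchings of that set. Given the errors, every other column is present independently with probability $p$. The mean entropy therefore equals $EG(n')+o(n)$. Take $c'$ on both sides of $c$, and use the monotonicity of $G$ and the continuity of $f$. This gives $G(n)/n\to f(c,0)$.

If $c<c_k$, convexity shows that the increment at $n$ tends to zero, which gives recovery. If $c>c_k$, the increment is at least $G(n)/n$, which stays positive. Vertex degrees have bounded mean, so Fano's inequality excludes recovery. ∎

## 8 Discussion

The overlap condition was found in [1] by perturbation around weak checks. Theorem 2 shows that, in the high-rate limit, the same condition also governs hard checks. Once 4-cycles are excluded, neither larger girth nor any other design of an admissible sequence changes the leading order of the optimal threshold,

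$$\sigma\sim c_k^{1/(k-1)}\,d^{-k/(k-1)}.$$

Some restriction on overlaps is necessary. If the columns come in identical pairs, then $H(n|z)\ge(1-o(1))N\sigma\log2$ for every $c$.

Corollary 5 also transfers numerical bounds from matchings to codes. For $k=3$, Theorem 1.1 and Table 1 of [11] give recovery for $c<6.658$ and impossibility for $c>6.731$. Every admissible sequence of column weight three thus has its threshold between $2.58\,d^{-3/2}$ and $2.60\,d^{-3/2}$.

The absence of short loops does not make BP exact. For large $k$ and slightly softened checks, Theorem 4(b) gives a range of flip probabilities on which BP is far from the true marginals for every admissible sequence. The ratio of the endpoints of this range tends to $e$ as $k\to\infty$.

Our results concern bit errors at fixed $k$, and give no rate of convergence in $d$. The analysis of BP requires $\kappa>0$ and takes $d\to\infty$ before $m\to\infty$. We have not determined whether, for hard checks, the maximum in (4) is always attained by the BP solution when $c>c_k$.

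## References

[1] T. Tanaka, S. Ikeda, and S. Amari, "Information-geometrical significance of sparsity in Gallager codes," *Advances in Neural Information Processing Systems*, vol. 14, 2002.

[2] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[3] J. L. Fan, "Array codes as low-density parity-check codes," *Proc. 2nd Int. Symp. Turbo Codes*, 2000.

[4] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[5] A. Giurgiu, N. Macris, and R. Urbanke, "Spatial coupling as a proof technique and three applications," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[6] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, vol. 333, 2018.

[7] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009, 2006.

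[8] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[9] S. Kudekar and N. Macris, "Decay of correlations for sparse graph error correcting codes," *SIAM J. Discrete Math.*, vol. 25, 2011.

[10] U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová, "Planted matching problems on random hypergraphs," arXiv:2209.03423, 2022.

[11] L. Villani and D. Yang, "Planted matchings in random hypergraphs," arXiv:2612.05323, 2026.

[12] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, vol. 5, 2022.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. of Math.*, vol. 184, 2016.

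[15] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, vol. 299, 2016.

[16] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.
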